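# Bounds on the number of hidden units for unions of subcubes

Claude

*Autonomous unpublished manuscript*

## Abstract

A union of v disjoint subcubes of {0,1}^n is the auto-associative set of a two-layer Boltzmann machine with v−1 hidden units [MoK90]. We show that no bound in terms of v holds once the subcubes overlap. For n divisible by 3, one union of three subcubes requires exactly n/3+1 hidden units, although three hidden units in two hidden layers suffice. The linear growth is the largest possible for a fixed number of subcubes.

This set is also the only obstruction: a union of boundedly many subcubes needs few hidden units if and only if it has no large restriction of this form. In particular, replacing each coordinate of a fixed cube complex by a block of coordinates keeps the number of hidden units bounded exactly when the complex is nonpositively curved. With connections among the observable units, the three subcubes still require n^{1−o(1)} hidden units. Finally, a non-explicit set separates O(n) hidden units in two hidden layers from n^{5/2−o(1)} in one. All results concern exact memorization, and the lower bounds allow arbitrary real weights.

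## 1. Introduction

A Boltzmann machine assigns a quadratic energy to the states of its observable and hidden units. As the temperature falls, its distribution concentrates on the states of minimal energy. Moser and Kameda [MoK90] call the observable parts of these states the *auto-associative set* of the machine, and they ask how many hidden units a given set requires.

Their main tool for two-layer machines, now called restricted Boltzmann machines, is the decomposition of a set into subcubes. If v subcubes are needed, then so are log v hidden units. If v *disjoint* subcubes suffice, then so do v−1 hidden units. Overlapping subcubes are left without an upper bound. The report closes with two questions. Can a further layer save hidden units? If so, does each further layer save more?

Later work has treated related questions. Montúfar, Rauh and Ay [MRA11] extend the upper bound to mixtures of product distributions with disjoint supports. Montúfar and Morton [MoM15] show that a two-layer machine need not contain the mixture model of the same dimension. Superpolynomial lower bounds for two-layer machines assume either small weights [MCP13, ReD26] or a complexity hypothesis [GaD17, ReD26].

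Without such assumptions, counting gives a nearly quadratic advantage to hidden units that are connected to each other [ABC17]. For reproducing the values of the parity function, O(log n) connected hidden units suffice [BCR20], while Ω(√n) unconnected ones are needed [ABC16]. We know of no earlier result that separates a fixed number of hidden units from a growing number for auto-associative sets.

The rest of this section fixes the notation. Section 2 gives such a separation, with the optimal order of growth, and characterizes the unions of boundedly many subcubes that are hard for two layers. Section 3 adds connections among the observable units, proves a superquadratic separation for large machines, and answers the second question in the negative.

### 1.1 Machines

A machine has observable state x ∈ {0,1}^n, hidden state y ∈ {0,1}^l, and an energy E(x,y) of degree at most two. A state of minimal energy is a *ground state*. The machine *memorizes* its auto-associative set

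$$AS=\{x : (x,y)\text{ is a ground state for some }y\}.$$

It is *sharp* if this y is unique for every x ∈ AS.

As in [MoK90], a *k-LSBM* has k layers, the first of which consists of the observable units, and only consecutive layers are connected. A *FOBM* is any machine without connections among its observable units. Our constructions use rational weights.

For a 2-LSBM we have

$$-E(x,y)=b\cdot x+\sum_{j=1}^l y_j\lambda_j(x),\qquad \lambda_j(x)=(Wx)_j+c_j,$$

where W is an l×n matrix. Writing t₊ = max(t,0), the set AS consists of the maximizers of

$$F(x)=b\cdot x+\sum_{j=1}^l\lambda_j(x)_+ . \tag{1}$$

Conversely, every function of the form (1), up to an additive constant, comes from a 2-LSBM. If the observable units may be connected to each other, but the hidden units may not, then a quadratic polynomial takes the place of b·x.

For a nonempty set VS, let h(VS) be the least number of hidden units of a 2-LSBM that memorizes it. Let h\*(VS) ≤ h(VS) be the least number for a machine without connections among its hidden units.

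### 1.2 Subcubes and restrictions

A *subcube* D is obtained by fixing some coordinates. The Hamming distance δ_D(x) from x to D is an affine function of x. For any affine λ and large enough M,

$$\mathbf 1_D(x)\,\lambda(x)_+=\bigl(\lambda(x)-M\delta_D(x)\bigr)_+\qquad\text{on }\{0,1\}^n . \tag{2}$$

So the left side costs one hidden unit.

A *restriction* of VS is a nonempty set obtained by fixing some coordinates and then negating or reordering the others. The same substitutions turn a machine for VS into a machine for the restriction. They preserve sharpness and create no connections. Hence restriction increases neither h nor h\*.

Divide the n coordinates into v ≥ 2 nonempty *blocks* of sizes m₁ ≥ … ≥ m_v, and define

$$T(m_1,\dots,m_v)=\{x : x\text{ vanishes on at least one block}\}.$$

This is a union of v subcubes, all containing the zero vector.

## 2. Unions of subcubes

### 2.1 Two constructions

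**Lemma 1:** Let VS ⊆ {0,1}^n be a union of v ≥ 2 subcubes.

(a) VS is memorized by a FOBM with v−1 hidden units, and by a 3-LSBM with 2v−3 hidden units.

(b) h(VS) ≤ 2^v n.

**Proof:** (a) Let δ₁,…,δ_v be the distances to the subcubes, and put

$$E=\delta_1+\sum_{s=1}^{v-1}y_s(\delta_{s+1}-\delta_s)+M\sum_{s=1}^{v-2}(1-y_s)y_{s+1}.$$

If y consists of s−1 ones followed by zeros, then E = δ_s. For every other y we have E > 0, provided M is large. This gives the FOBM.

For the 3-LSBM, replace (1−y_s)y_{s+1} by z_s(1−y_s) + (1−z_s)y_{s+1}, where z_s is a unit of the third layer. Minimizing over z_s restores the product.

(b) By inclusion and exclusion, the indicator of VS is a sum of fewer than 2^v terms ±**1**_D, with D a subcube. By (2), a positive term costs one unit. A negative term is −1 plus the indicator of the complement of D. This complement is a disjoint union of at most n subcubes, so the term costs at most n units. ♡

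For v = 2, the FOBM in (a) is a 2-LSBM with one hidden unit. Three subcubes are therefore the first case of interest.

### 2.2 A lower bound

Lemma 8 of [MoK90] draws conclusions from a linear dependence among hidden states. We use the same idea for a dependence among the columns of W. Say that x ∈ {0,1}^n *agrees with* a ∈ ℝ^n if x_i = 1 whenever a_i > 0, and x_i = 0 whenever a_i < 0.

**Lemma 2:** In a 2-LSBM, let Wa = 0, and suppose that some vector of AS agrees with −a. Let (x,y) be a ground state in which x agrees with a. Then (x′,y) is a ground state for every x′ that equals x outside the support of a.

**Proof:** Put φ(y) = b + Wᵀy. In a ground state (x,y), no single flip lowers the energy. So φ_i(y) ≥ 0 if x_i = 1, and φ_i(y) ≤ 0 if x_i = 0. Moreover, a·φ(y) = a·b for every y.

A ground state whose observable part agrees with −a therefore shows that a·b ≤ 0. In the given ground state, all the terms a_iφ_i(y) are nonnegative, and they sum to a·b. Hence they are all zero. With y fixed, the energy does not depend on the coordinates in the support of a. ♡

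**Theorem 1:** For v ≥ 2 and m₁ ≥ … ≥ m_v ≥ 1,

$$h\bigl(T(m_1,\dots,m_v)\bigr)\ \ge\ n-m_1-m_2+1 .$$

For v = 3 equality holds, that is, h(T(m₁,m₂,m₃)) = m₃+1.

**Proof:** Consider a 2-LSBM that memorizes T = T(m₁,…,m_v). If Wa = 0 and a vanishes on some block, then T contains a vector that agrees with −a. So Lemma 2 applies to every such a.

Call a set of coordinates *independent* if the corresponding columns of W are linearly independent. Choose a maximal family of blocks whose union U is independent. The family may be empty.

*First, at most two blocks lie outside U.* Suppose that B₁, B₂, B₃ lie outside. By maximality, for s = 1,2,3 there is a vector a^s in the kernel of W that is supported in U ∪ B_s and is nonzero at some coordinate i_s ∈ B_s. Let x⁰ be 0 on these three blocks and 1 elsewhere. Let x^s be x⁰ with coordinate i_s changed to 1.

The kernel vector a = a¹+a² vanishes on B₃, and its support contains i₁ and i₂. Let x agree with a and equal x⁰ outside the support of a. Then x vanishes on B₃, so x ∈ T. Lemma 2 gives one hidden state y³ that forms a ground state with each of x⁰, x¹, x². In the same way we obtain y¹ for x⁰, x², x³, and y² for x⁰, x¹, x³.

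Let y be the coordinatewise majority of y¹, y², y³. Fix s ∈ {0,1,2,3}. At least two of these three hidden states form a ground state with x^s, and each bit y_j occurs in one of those two. Hence y_j maximizes y_jλ_j(x^s). The hidden units are not connected to each other, so (x^s,y) is a ground state.

With y fixed, the energy is affine in x. Therefore (x¹+x²+x³−2x⁰, y) is a ground state too. Its observable part vanishes on no block, which is a contradiction.

*Second, we count.* If at most one block lies outside U, then

$$l\ge|U|\ge n-m_1\ge n-m_1-m_2+1 .$$

Otherwise exactly two blocks B and B′ lie outside U. Pick i ∈ B. It suffices to show that U ∪ {i} is independent.

If it is not, there is a kernel vector a, supported in U ∪ {i}, with a_i = −1. It vanishes on B′. Let x be 0 on B and wherever a is negative, and 1 elsewhere. Then x ∈ T, and x agrees with a. By Lemma 2, setting all coordinates in the support of a to 1 gives another vector of T. But that vector vanishes on no block. This proves the lower bound.

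*Finally, let v = 3.* Let d_s(x) be the number of ones in block s, and write [·] for the truth value of a condition. The function

$$F=-d_1[d_2>0][d_3>0]$$

is zero on T and negative elsewhere. Splitting according to the first 1 in block 3 gives

$$F=-d_1+d_1[d_3=0]+\sum_{i\in\text{block }3}d_1\,[\,d_2=0,\text{ and the first 1 of block 3 is at }i\,].$$

Each bracket in this expression is the indicator of a subcube. By (2), m₃+1 hidden units suffice. ♡

The majority step is the familiar closure property of 2-CNF formulas [Sch78]. On real inputs, a related fact is that one layer of rectifiers cannot compute the maximum of three numbers [MuB17]. On binary inputs no such impossibility holds, and Lemma 2 is what forces the number of units to grow. With blocks of size one, Theorem 1 also gives the bound n−1 conjectured in section 3.2 of [MoK90].

We can now answer the first question of [MoK90].

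**Corollary 1:** Let v ≥ 3, and let T have v blocks of equal size. Then T is memorized by a 3-LSBM with 2v−3 hidden units, while

$$h(T)\ge(1-2/v)\,n+1 .$$

Conversely, if a FOBM with l hidden units memorizes VS, then h(VS) ≤ 2^{2^l} n.

**Proof:** The first part is Lemma 1(a) together with Theorem 1. In a FOBM the energy is affine in x for each fixed y. So VS is a union of at most 2^l subcubes, and Lemma 1(b) applies. ♡

Thus, for each fixed l ≥ 3, the worst-case cost of replacing a 3-LSBM with l hidden units by a 2-LSBM is Θ(n) hidden units.

**Remark:** The bound also applies to limits of distributions. The support of a limit of Boltzmann distributions on a fixed graph is the set of ground states of some machine on that graph [RKA11]. Take the average of the uniform distributions on the three subcubes of T(m,m,m). This mixture of three product distributions cannot be approximated arbitrarily well by 2-LSBMs with m or fewer hidden units. So the disjointness assumption of [MRA11] cannot be removed at any cost independent of n.

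### 2.3 The only obstruction

We now prove a converse to Theorem 1. Let D be a subcube, and let B₁,…,B_p be disjoint sets of its free coordinates. Let d_a(x) count the coordinates of B_a in which x differs from a fixed reference vector. Let Δ be a family of subsets of {1,…,p} that is closed under taking subsets. The empty family is allowed. We say that VS has *shape* Δ on D if, for all x ∈ D,

$$x\in VS\iff\{a : d_a(x)>0\}\in\Delta .$$

A *missing face* of Δ is a minimal set that does not belong to Δ.

**Lemma 3:**

(a) Suppose that VS has shape Δ on some subcube, and that every B_a has at least t ≥ 1 elements. If Δ has a missing face of size at least k ≥ 2, then the set T(t,…,t) with k blocks is a restriction of VS.

(b) Let r ≥ 1, and let {0,1}^n be partitioned into N subcubes. Suppose that on each of them the nonempty set VS has a shape with p ≤ r and with no missing face of size three or more. Then h(VS) ≤ Nr².

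**Proof:** (a) Let S be the missing face, and choose k of its elements a. For each of them, leave t coordinates of B_a free. For every other a ∈ S, make one coordinate of B_a differ from the reference vector. Set all remaining coordinates of B₁,…,B_p to their reference values, and fix any other free coordinates of the subcube arbitrarily. Since S is minimal, a vector now lies in VS exactly when d_a = 0 for one of the k chosen elements.

(b) For each part D, with shape Δ_D, put

$$F_D=-\sum_{S\text{ a missing face of }\Delta_D}\ \min_{a\in S}d_a ,$$

where the minimum over the empty set is 1. On D, this function is zero on VS and negative elsewhere. Since −min(d_a,d_{a′}) = −d_a + (d_a−d_{a′})₊, it is an affine function plus at most r(r−1)/2 terms of the form λ₊.

Choose one constant M′ so large that adding it makes all N affine parts positive on {0,1}^n. Then VS is the set of maximizers of

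$$\sum_D\mathbf 1_D\,(M'+F_D).$$

By (2), this function costs at most N(1+r(r−1)/2) ≤ Nr² hidden units. ♡

Let τ(VS) be the largest t for which T(t,t,t) is a restriction of VS. If there is no such t, put τ(VS) = 0.

**Theorem 2:** Let VS be a union of v ≥ 1 subcubes, let τ = τ(VS), and let r = 3^v. Then

$$\tau\ \le\ h(VS)\ \le\ r^2(2\tau+2)^r .$$

In particular, on any family of unions of at most v subcubes, h is bounded if and only if τ is bounded.

**Proof:** The lower bound follows from Theorem 1.

For the upper bound, note that each of the v subcubes fixes a given coordinate to 0, fixes it to 1, or leaves it free. Group the coordinates that are treated alike by all v subcubes. There are at most r groups. Membership of x in each of the v subcubes depends only on which groups of x are all zero, all one, or mixed. Call a group *small* if it has at most τ+1 coordinates, and *large* otherwise.

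Partition the values of a small group of size m into 2m subcubes. To do so, specify its first bit and the first position, if any, at which the opposite bit occurs. On each of these subcubes, the group is always all zero, always all one, or always mixed. Partition the values of a large group into two subcubes by specifying its first bit. The product of these partitions has at most (2τ+2)^r parts.

Fix a part D. For each large group a, let B_a consist of its coordinates other than the first. Take the first bit as the reference value on all of B_a. Then group a is constant if d_a = 0 and mixed otherwise.

Each of the v subcubes either misses D, or meets it in the set on which certain d_a vanish. Hence VS has a shape on D. Every B_a has at least τ+1 elements. By Lemma 3(a) and the definition of τ, the shape has no missing face of size three or more. Lemma 3(b) finishes the proof. ♡

### 2.4 Curvature

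When all groups have the same size, the criterion becomes geometric. A *cube complex* K is a nonempty set of words in {0,1,∗}^r that is closed under replacing ∗ by 0 or 1. The words are its *cells*, and they stand for faces of [0,1]^r.

For m ≥ 2, let K[m] ⊆ {0,1}^{rm} be the union of the subcubes obtained from the cells by repeating each letter m times. Equivalently, record for each block of x whether it is all 0, all 1, or mixed (∗). Then x ∈ K[m] if and only if the resulting word is in K.

The *link* of a vertex σ ∈ K ∩ {0,1}^r consists of the sets S for which replacing the letters of σ in S by ∗ gives a cell of K. We call K *nonpositively curved* if no link has a missing face of size three or more. This is Gromov's link condition, which is equivalent to nonpositive curvature of the piecewise Euclidean metric [Gro87]. The simplest complex that violates it consists of three squares around a corner of the 3-cube. For this complex, K[m] = T(m,m,m).

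**Theorem 3:** Fix a cube complex K with r coordinates, and let m ≥ 2.

(a) If K is nonpositively curved, then h(K[m]) ≤ r²2^r. Otherwise m ≤ h(K[m]) ≤ 2^{|K|} rm.

(b) If the maximal cells of K are pairwise disjoint, then K[m] has a sharp 2-LSBM with at most |K| hidden units. Otherwise every sharp 2-LSBM for K[m] has at least m−1 hidden units.

**Proof:** Fix the first bits of the r blocks to a vector σ, and use σ_a as the reference value on the other m−1 bits of block a. On the resulting subcube, the shape of K[m] is the link of σ if σ ∈ K, and the empty family otherwise. These 2^r subcubes partition {0,1}^{rm}.

(a) If K is nonpositively curved, apply Lemma 3(b). Otherwise T(m−1,m−1,m−1) is a restriction by Lemma 3(a). The two bounds then follow from Theorem 1 and Lemma 1(b).

(b) If the maximal cells are disjoint, then so are the corresponding subcubes D. The indicator of K[m] is then Σ_D (1−2δ_D)₊. None of the functions 1−2δ_D vanishes at a binary vector, so the machine is sharp.

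Otherwise some vertex lies in two maximal cells. Its link then has a missing face of size at least two, so T(m−1,m−1) is a restriction. Suppose that a sharp 2-LSBM memorizes this restriction with fewer than m−1 hidden units. Then each of the two blocks supports a nonzero kernel vector of W.

By Lemma 2, one hidden state forms ground states with 0 and with a unit vector e_i of the first block. Likewise, one hidden state forms ground states with 0 and with a unit vector e_j of the second block. By sharpness, these hidden states are equal. The energy is affine in x, so e_i+e_j is memorized as well. This is a contradiction. ♡

Together with Lemma 1(a), this gives three distinct classes. As m grows, a bounded number of hidden units suffices

- for sharp 2-LSBMs, exactly when the maximal cells are disjoint;
- for 2-LSBMs, exactly when K is nonpositively curved;
- for 3-LSBMs, always.

## 3. Other structures

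### 3.1 Connections among observable units

The FOBM for three subcubes has two hidden units and one connection between them. We show that connections among the observable units are a poor substitute for this one connection.

An affine function *slices* an edge of a cube if its values at the two ends have strictly opposite signs. Let S(q) be the least number of affine functions that together slice all edges of {0,1}^q. Clearly S(q) ≤ q. Xie [Xie26] proved that

$$S(q)\ge q^{\,1-C/\sqrt{\log q}}$$

for an absolute constant C and all sufficiently large q. Hyperplanes that cut subcubes were used in [ABC16] for the parity function. Here we apply slicing to a region on which F is constant.

**Lemma 4:** Suppose that a machine has l hidden units and no connections among them. Suppose that AS contains a subcube whose free coordinates include q disjoint pairs, each joined by a connection of nonzero strength. Then l ≥ S(q).

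**Proof:** Write F = Q+Φ, where Q is quadratic and Φ = Σ_j (λ_j)₊. Fix all coordinates of the subcube outside the q pairs.

Consider one pair, and let w ≠ 0 be the coefficient of its product in Q. The function F is constant on the subcube. So on every square in which only this pair varies,

$$\Phi(00)+\Phi(11)-\Phi(01)-\Phi(10)=-w .$$

Call the diagonal {00,11} *heavy* if w < 0, and call {01,10} heavy if w > 0.

On each such square, some (λ_j)₊ has a larger sum on the heavy diagonal than on the other diagonal. By convexity, the latter sum is at least twice the value at the center. Thus (λ_j)₊ is not affine along the heavy diagonal. It follows that λ_j has strictly opposite signs at its ends.

Now confine every pair to its heavy diagonal. The result is an affine image of {0,1}^q, and each of its edges is a heavy diagonal of one of the squares above. Hence λ₁,…,λ_l slice all its edges. ♡

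**Theorem 4:** For m ≥ 9 and n ≥ 3,

$$h^*\bigl(T(m,m,m)\bigr)\ge S(\lfloor m/9\rfloor),\qquad h^*\bigl(\{0,1\}^n\setminus\{(1,\dots,1)\}\bigr)\ge S(\lfloor n/3\rfloor).$$

These bounds are m^{1−o(1)} and n^{1−o(1)}, respectively.

**Proof:** For the first bound, let q = ⌊m/9⌋. Take a maximal matching in the graph of nonzero connections among the observable units. Every edge avoids at least one block. If the matching has at least 3q edges, then q of them avoid the same block. Lemma 4 applies to the subcube on which that block vanishes.

Otherwise fix all matched coordinates to 0. What remains is a 2-LSBM for a set T with three blocks, each of size at least m−6q ≥ q. Theorem 1 gives l ≥ q ≥ S(q).

The second set is T(1,…,1). Let q = ⌊n/3⌋, and take a maximal matching among the coordinates 2,…,n. If it has at least q edges, apply Lemma 4 to the subcube x₁ = 0.

Otherwise fix x₁ and all matched coordinates to 1. What remains is a 2-LSBM for T(1,…,1) on at least n−2q+1 ≥ q+1 coordinates. Again Theorem 1 gives l ≥ q ≥ S(q). ♡

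**Remark:** A *y-linear quadratization* of the monomial x₁⋯x_n is a quadratic polynomial E(x,y), with no terms y_iy_j, such that min_y E(x,y) = x₁⋯x_n. Ishikawa [Ish11] gave one with ⌊(n−1)/2⌋ auxiliary variables y_j. The best earlier lower bound we know is ⌈log₂ n⌉−1, which is the exact value when terms y_iy_j are allowed [BCR20]. Theorem 4 raises the y-linear lower bound to n^{1−o(1)}. So Ishikawa's construction is optimal among y-linear ones up to a factor n^{o(1)}.

### 3.2 A superquadratic separation

The lower bounds so far rest on the rank of W, and so cannot exceed n. For larger deep machines, the quadratic gap given by counting can be improved by Andreev's construction [And87]. We follow its use by Kane and Williams [KaW16] for threshold circuits. The additional point is that a deep machine with O(n) units can hold a table of order n² bits in its connections.

**Lemma 5:** For all large k, there is a nonempty A ⊆ {0,1}^k with h\*(A) > 2^k/(2(k+1)²).

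**Proof:** We use Chow's argument [Cho61]. With l mutually unconnected hidden units, the energy is a linear combination of d = k + k(k−1)/2 + l(k+1) monomials. For each x ∈ AS, choose one ground state (x,y). Record |AS| and the sum of each monomial over the chosen states.

Suppose that two machines have the same record. In the first machine, the states chosen for the second have total energy |AS| times the minimum. So they are all ground states of the first machine. By symmetry, the two auto-associative sets are equal.

There are at most (2^k+1)^{d+1} records. For l = ⌊2^k/(2(k+1)²)⌋ and large k, this is less than the number 2^{2^k}−1 of nonempty sets. ♡

**Theorem 5:** For all large n, there is a set VS ⊆ {0,1}^n that is memorized by a 3-LSBM with O(n) hidden units, while

$$h(VS)\ge h^*(VS)=\Omega\bigl(n^{5/2}/\log^{7/2}n\bigr).$$

**Proof:** Put κ = ⌊log₂ n⌋, k = 2κ and m = ⌊n/k⌋. Take A from Lemma 5. Form k blocks of m coordinates, and let VS consist of the vectors whose k block parities form a vector of A. Leftover coordinates play no role, and we ignore them.

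*Upper bound.* For each block a, introduce hidden bits p_a and c_{a,t}, where 0 ≤ t < ⌈log₂ m⌉. Impose the equation

$$\sum_{i\in\text{block }a}x_i=p_a+2\sum_t 2^t c_{a,t}.$$

Introduce also hidden bits u_α and u′_α for α ∈ {0,1}^κ, with the equations

$$\sum_\alpha u_\alpha=\sum_\alpha u'_\alpha=1,\qquad \sum_\alpha u_\alpha\,\alpha=(p_1,\dots,p_\kappa),\qquad \sum_\alpha u'_\alpha\,\alpha=(p_{\kappa+1},\dots,p_k).$$

Let the energy be the sum of the squared violations of all these equations, plus

$$\sum_{(\alpha,\alpha')\notin A}u_\alpha u'_{\alpha'} .$$

The energy is nonnegative, and it can be made zero exactly when x ∈ VS. There are O(n) hidden units.

To obtain a 3-LSBM, place a copy s′ of the whole state s = (x,y) in the second layer, and another copy s″ in the third. Replace each product s_is_j, i < j, by s′_is″_j, and each linear term s_i by s′_i. Add a large penalty for every disagreement between x and its copy in s′, and between s′ and s″. The number of hidden units is still O(n).

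*Lower bound.* Consider a machine for VS with l mutually unconnected hidden units. Leave one uniformly random coordinate of each block free, and give the others independent uniform values. The resulting restriction is A with some coordinates negated.

Call unit j *live* if λ_j takes both positive and negative values on the remaining k-cube. If the unit is not live, then (λ_j)₊ is affine there, and the unit can be removed. So at least h\*(A) units are live, for every outcome.

Fix a unit, and order the coordinates by nonincreasing absolute weight in λ_j. Let R be the position of the first free coordinate, and let w be its absolute weight. If w = 0, the unit is not live. Otherwise it can be live only if the contribution of the fixed coordinates falls in a certain open interval of length at most kw.

At least R−1 fixed coordinates have absolute weight at least w. By Erdős's form of the Littlewood–Offord lemma [Erd45], a half-open interval of length w is hit with probability at most

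$$\binom{R-1}{\lfloor (R-1)/2\rfloor}2^{-(R-1)}\le R^{-1/2}.$$

Each value of R has probability at most 1/m. Hence the unit is live with probability at most

$$\frac km\sum_{t=1}^m t^{-1/2}\le\frac{2k}{\sqrt m}.$$

Taking expectations gives l ≥ h\*(A)√m/(2k). Since 2^k ≥ n²/4, the theorem follows. ♡

### 3.3 More than three layers

The second question of [MoK90] is settled by the standard observation that a layered network is bipartite.

**Lemma 6:** For k ≥ 3, every k-LSBM is a 3-LSBM with the same hidden units.

**Proof:** Merge the layers 2, 4, 6, … into a new second layer, and the layers 3, 5, 7, … into a new third layer. Every connection between hidden units joins these two layers. The observable units are connected only to the new second layer. ♡

## 4. Conclusion and open questions

We have examined how far the subcube bound of [MoK90] extends. It cannot be extended to overlapping subcubes: three of them may already cost n/3+1 hidden units. For any fixed number v ≥ 3 of subcubes the worst case is Θ(n), and large restrictions of the form T(t,t,t) are the only cause of unbounded cost. For blown-up cube complexes, this cause is precisely the failure of nonpositive curvature. A third layer removes the obstruction, and further layers save nothing more.

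The proofs use exact equality of ground-state energies. They give no bound for approximation with a fixed positive error. The following questions remain open.

- For v equal blocks of size m, the number h(T) lies between (v−2)m+1 and 2^v vm. For large m, does h(T)/m grow exponentially with v?
- Is h\*(T(m,m,m)) linear in m? By Theorem 4, this would follow from S(q) = Ω(q).
- Is there a set with a 3-LSBM of size polynomial in n that needs superpolynomially many hidden units in a 2-LSBM with unrestricted weights?
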